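# A short proof of the convergence rates of the functional k-nearest neighbor estimate with functional responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider regression with covariates in a semi-metric space, responses in a separable Hilbert space, and independent additive noise. For a bounded regression function that is Hölder continuous at a given point, Lian (2011) obtained two almost sure convergence rates for the weighted k-nearest neighbor estimate at that point, when $k/n\to0$ and $k/\log n\to\infty$. One requires a noise moment of order $r>2$ and a summability condition on the weights, and the other requires exponential tails. We derive both from one elementary exponential inequality, proved in a few lines, without truncating any variable or quoting any concentration inequality. In the second rate, the stochastic term improves by a factor $(\log n)^{1/2}$.

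## 1. Introduction

Suppose we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where $X$ lies in a semi-metric space $(\mathcal F,d)$ and $Y$ in a separable Hilbert space $\mathcal H$. The k-nearest neighbor (k-NN) method estimates $m(x)=E(Y\mid X=x)$ by a weighted average of the responses whose covariates are close to $x$. Lian [10] established its almost sure rates of convergence in this setting. The bias is easy to handle, and the work lies in bounding the norm of a weighted sum of unbounded $\mathcal H$-valued errors.

Two routes to such a bound are available. The first, taken in [10] and extended to dependent data in [11], expands the centered norm into real martingale differences. These are truncated and recentered. Bernstein's inequality for martingales controls the small parts, while the large parts and the mean of the norm are estimated separately. Two of the steps must be redone for exponential tails.

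The second route uses inequalities for vectors. One can truncate and recenter the errors themselves and apply the Bernstein inequality of Pinelis [14], or quote a Fuk–Nagaev inequality [5, 13]. The deduction is then short because the work is in the quoted result. For example, the proof in [13] combines truncation, Pinelis's hyperbolic cosine supermartingale and an optimization of the Chernoff bound.

In this note we bound instead the expectation of
$$\exp\Big\{\Big\|\sum_i\xi_i\Big\|-\sum_i\|\xi_i\|^s\Big\}$$
for independent, centered, square integrable $\xi_i$ and $s\ge1$. The subtracted sum offsets the large summands, so nothing has to be truncated, and the variables can be integrated out one at a time. With $s=r$, the summability hypothesis of [10] makes the subtracted sum negligible at once. With $s=2$, we obtain the result for exponential tails. Beyond basic integration, only the inequalities of Markov and Jensen and the Borel–Cantelli lemma are used.

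Both ingredients of this bound have precedents. Subtracting powers of the observed increments in the exponent is a device from self-normalized inequalities for real martingales; see Bercu and Touati [1], Delyon [4], and Fan, Grama and Liu [6]. A related quadratic bound underlies Catoni's mean estimator [3], and Giraudo [7, Appendix A] passes from such scalar inequalities to Hilbert spaces. We also replace $\|z\|$ by $(1+\|z\|^2)^{1/2}$. The exponential of this function is a familiar Lyapunov function for Langevin algorithms [2, 12], where its Lipschitz property and Jensen's inequality are used with Gaussian increments. Another smoothing of the norm appears in [9]. Our contribution is to combine the two devices into a short, self-contained proof of the theorems of [10].

## 2. Estimation and rates of convergence

The model is $Y=m(X)+\epsilon$, where $\epsilon$ is independent of $X$ and has Bochner mean zero. We write $\epsilon_i=Y_i-m(X_i)$. Throughout, $x\in\mathcal F$ is fixed, $k=k(n)$ is a deterministic sequence of positive integers, and
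$$\hat m(x)=\sum_{i=1}^n v_{ni}Y_i, \tag{2.1}$$
where $v=(v_{n1},\dots,v_{nn})$ is a probability vector. As in the proofs of [10], the weights may depend on all the covariates and are fixed once these are given. Additional randomization is allowed, since we use only that the array of weights is independent of the sequence $(\epsilon_i)$. We put $\|v\|_s=(\sum_i v_{ni}^s)^{1/s}$.

The observations keep their original labels. The $k$ nearest neighbors are those with the smallest values of $d(X_i,x)$, ties being resolved by index, and $H$ denotes the distance from $x$ to the $k$-th of them.

**Example 1.** The simple k-NN estimate gives weight $1/k$ to each of the $k$ nearest neighbors.

**Example 2.** The kernel k-NN estimate takes $v_{ni}$ proportional to $K(d(X_i,x)/H)$ if $d(X_i,x)\le H$, and zero otherwise. Here $K$ lies between two positive constants on $[0,1]$, and $0/0$ is read as $0$.

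We use the assumptions of [10], with the same numbering. The first two concern the regression function and the weights.

**Assumption 1.** There are constants $B,M,\alpha>0$ such that $\|m\|\le B$ on $\mathcal F$, and $\|m(x')-m(x)\|\le M d(x',x)^\alpha$ for all $x'$ in a neighborhood of $x$.

**Assumption 2.** We have $k/n\to0$ and $k/\log n\to\infty$. The total weight of the observations other than the $k$ nearest neighbors is $O(b_n)$ almost surely.

The noise satisfies one of the following two conditions.

**Assumption 3.** $E\|\epsilon\|^r<\infty$ for some $r>2$.

**Assumption 4.** There are $c,p>0$ such that $P(\|\epsilon\|>a)\le \exp\{-ca^p\}$ for all $a>0$.

Let $\phi(h)=P(d(X,x)\le h)$ be the small ball probability, and set $\phi^{-1}(u)=\inf\{h:\phi(h)\ge u\}$. The first result is Theorem 1 of [10].

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3 hold and that, almost surely,*
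$$\sum_{n}(\log n)^{(r-2)/2}\big(\|v\|_r/\|v\|_2\big)^r<\infty. \tag{2.2}$$
*Then, almost surely,*
$$\|\hat m(x)-m(x)\|=O\big(b_n+[\phi^{-1}(2k/n)]^\alpha+(\log n)^{1/2}\|v\|_2\big).$$

The second implies Theorem 2 of [10], where the exponent of $\log n$ is $1+1/p$.

**Theorem 2.** *Under Assumptions 1, 2 and 4, almost surely,*
$$\|\hat m(x)-m(x)\|=O\big(b_n+[\phi^{-1}(2k/n)]^\alpha+(\log n)^{1/2+1/p}\|v\|_2\big).$$

For the two examples, the statements simplify as follows.

**Corollary 1.** *In Examples 1 and 2, both theorems hold with the term $b_n$ omitted and with $k^{-1/2}$ in place of $\|v\|_2$ in the rate. Condition (2.2) is satisfied whenever $\sum_n(k^{-1}\log n)^{(r-2)/2}<\infty$.*

**Remark 1.** In [10] it is also assumed that the weights decrease with the distance from $x$, that $b_n\to0$ and that $\|v\|_2\to0$. The bounds above do not need these conditions.

## 3. Proofs

We begin with the standard binomial estimate for the radius $H$.

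**Lemma 1.** *If $k/n\to0$ and $k/\log n\to\infty$, then almost surely $H\le\phi^{-1}(2k/n)$ for all large $n$.*

*Proof.* Take $n$ so large that $2k<n$, and put $h=\phi^{-1}(2k/n)$. By right continuity, $\phi(h)\ge2k/n$. The number $N$ of indices $i\le n$ with $d(X_i,x)\le h$ is binomial, so
$$P(H>h)=P(N<k)\le 2^kE\,2^{-N}=2^k\big(1-\phi(h)/2\big)^n\le(2/e)^k.$$
This is summable in $n$ because $k/\log n\to\infty$, and the Borel–Cantelli lemma applies. ∎

The next lemma controls the noise in both theorems.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent, mean zero, square integrable random elements of $\mathcal H$. For every $s\ge1$,*
$$E\exp\Big\{\Big\|\sum_{i=1}^n\xi_i\Big\|-\sum_{i=1}^n\|\xi_i\|^s\Big\}\le\exp\Big\{1+2\sum_{i=1}^nE\|\xi_i\|^2\Big\}.$$

*Proof.* For every real $t$,
$$e^{t-|t|^s}\le1+t+t^2. \tag{3.1}$$
Indeed, $e^t\le1+t+t^2$ when $t\le1$, and the left side of (3.1) is at most $1$ when $t\ge1$.

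The function $g(z)=(1+\|z\|^2)^{1/2}$ is 1-Lipschitz on $\mathcal H$ and satisfies $g(z)\ge\max\{1,\|z\|\}$. Fix $z\in\mathcal H$, and put $D=g(z+\xi_i)-g(z)$ and $\tau_i=E\|\xi_i\|^2$. Then $|D|\le\|\xi_i\|$. Since $E\|z+\xi_i\|^2=\|z\|^2+\tau_i$, Jensen's inequality gives
$$ED\le\big(g(z)^2+\tau_i\big)^{1/2}-g(z)\le\tau_i/2.$$
Hence, by (3.1), $E\exp\{D-\|\xi_i\|^s\}\le1+ED+ED^2\le e^{2\tau_i}$. In other words,
$$E\exp\big\{g(z+\xi_i)-\|\xi_i\|^s\big\}\le\exp\{g(z)+2\tau_i\}\qquad\text{for all }z\in\mathcal H. \tag{3.2}$$
By independence we may integrate out $\xi_n,\xi_{n-1},\dots,\xi_1$ in turn, using (3.2) with $z=\xi_1+\dots+\xi_{i-1}$. This yields
$$E\exp\Big\{g\Big(\sum_i\xi_i\Big)-\sum_i\|\xi_i\|^s\Big\}\le\exp\Big\{g(0)+2\sum_i\tau_i\Big\}.$$
The lemma follows because $g(z)\ge\|z\|$ and $g(0)=1$. ∎

*Proof of Theorem 1.* Put $w_{ni}=v_{ni}/\|v\|_2$, so that $\sum_iw_{ni}^2=1$, and let $T_n=\sum_iw_{ni}\epsilon_i$. Then
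$$\hat m(x)-m(x)=\sum_iv_{ni}\big(m(X_i)-m(x)\big)+\|v\|_2\,T_n. \tag{3.3}$$

Consider first the bias term. Since $m$ is bounded, the Hölder bound in Assumption 1 holds for all $x'\in\mathcal F$ after enlarging $M$. By Lemma 1 and Assumption 2, almost surely,
$$\Big\|\sum_iv_{ni}\big(m(X_i)-m(x)\big)\Big\|\le MH^\alpha+2B\sum_{i:\,d(X_i,x)>H}v_{ni}=O\big([\phi^{-1}(2k/n)]^\alpha+b_n\big). \tag{3.4}$$

We turn to $T_n$. The whole array of weights is independent of $(\epsilon_i)$, so by Fubini's theorem we may treat it as deterministic. Let $\sigma^2=E\|\epsilon\|^2$. Given $s\ge1$ and numbers $\lambda_n>0$, apply Lemma 2 to $\xi_i=\lambda_nw_{ni}\epsilon_i$. By Markov's inequality, the bound
$$\|T_n\|\le\frac{1+2\log n}{\lambda_n}+2\sigma^2\lambda_n+\lambda_n^{s-1}\sum_{i=1}^nw_{ni}^s\|\epsilon_i\|^s \tag{3.5}$$
fails with probability at most $n^{-2}$. By the Borel–Cantelli lemma, it holds almost surely for all large $n$. So far, the only moment condition used is $\sigma^2<\infty$.

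Now take $s=r$ and $\lambda_n=(\log n)^{1/2}$ for $n\ge3$. Then (3.5) gives
$$\|T_n\|\le(\log n)^{1/2}\,(3+2\sigma^2+R_n),\qquad R_n=(\log n)^{(r-2)/2}\sum_{i=1}^nw_{ni}^r\|\epsilon_i\|^r.$$
By Assumption 3 and (2.2),
$$E\sum_nR_n=E\|\epsilon\|^r\sum_n(\log n)^{(r-2)/2}\big(\|v\|_r/\|v\|_2\big)^r<\infty.$$
Thus $R_n\to0$ and $\|T_n\|=O((\log n)^{1/2})$ almost surely. Together with (3.3) and (3.4), this proves the theorem. ∎

*Proof of Theorem 2.* Assumption 4 implies $\sigma^2<\infty$, so (3.3)–(3.5) remain valid. It also gives $P(\|\epsilon_n\|>(2c^{-1}\log n)^{1/p})\le n^{-2}$. By the Borel–Cantelli lemma, almost surely,
$$\sum_{i=1}^nw_{ni}^2\|\epsilon_i\|^2\le\max_{i\le n}\|\epsilon_i\|^2=O\big((\log n)^{2/p}\big).$$
With $s=2$ and $\lambda_n=(\log n)^{1/2-1/p}$, each of the three terms on the right of (3.5) is therefore $O((\log n)^{1/2+1/p})$. The theorem follows from (3.3) and (3.4). ∎

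*Proof of Corollary 1.* In both examples $v_{ni}=0$ when $d(X_i,x)>H$, so the term $b_n$ does not arise in (3.4), even if there are ties. There are $J\ge k$ nonzero weights, and each lies between two fixed positive multiples of $1/J$. Hence $\|v\|_2=O(J^{-1/2})=O(k^{-1/2})$ and $(\|v\|_r/\|v\|_2)^r=O(J^{1-r/2})=O(k^{1-r/2})$. ∎

## 4. Discussion

The Hilbert structure was used only once, in the identity $E\|z+\xi\|^2=\|z\|^2+E\|\xi\|^2$. Suppose instead that $\mathcal H$ is a separable Banach space in which, for some constant $\kappa$,
$$E\|z+\xi\|^2\le\|z\|^2+\kappa E\|\xi\|^2$$
for all $z$ and all centered, square integrable $\xi$. The same proof gives Lemma 2 with $1+\kappa/2$ in place of the factor $2$, so both theorems hold in such spaces.

Lemma 2 also contains the tool that the truncation arguments quote. If $\|\xi_i\|<1$ for all $i$, letting $s\to\infty$ gives
$$E\exp\Big\|\sum_i\xi_i\Big\|\le\exp\Big\{1+2\sum_iE\|\xi_i\|^2\Big\},$$
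which after rescaling yields Bernstein's inequality in $\mathcal H$, up to constants. In our proof, the passage from bounded to unbounded summands costs only the case $t\ge1$ of (3.1).

Finally, we do not claim that the logarithmic factors in (2.2) and in Theorem 2 are optimal. For instance, the Fuk–Nagaev inequality [13, Corollary 2.3], whose proof is considerably longer, allows $(\log n)^{-r/2}$ in place of $(\log n)^{(r-2)/2}$ in (2.2).
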